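# Minimax Rates for Incremental Causal Effects of Time to Treatment with a Switching Binary Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of multiplying the hazard of treatment initialization by a factor $\theta$ when there is unmeasured, time-varying confounding. We assume a bounded outcome, a bounded individual hazard, and an exogenous binary instrument whose only action is to multiply that hazard by a constant while the instrument is on. The confounders and the heterogeneity of the treatment effect are otherwise unrestricted. We show that the attainable accuracy is governed by how often the instrument switches twice in quick succession. If its spells are independent with densities of order $g^{\gamma-1}$ at length $g$, the minimax error is $n^{-1/(4+\gamma)+o(1)}$ for every constant $\theta$ other than the two that the instrument itself produces. For a Markov instrument the exponent is $1/5$. One weighting estimator attains all these exponents without knowing the distribution or the exact strength of the instrument. We also show that independent fair-coin randomization in each period gives no polynomial rate at any period length, except at three values of $\theta$. Coins with a random subject-specific bias and short enough periods give $n^{-1/2+o(1)}$.

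## 1 Introduction

Consider a health system that wants to know what would happen if its patients took up a vaccine at twice their usual rate. When a patient comes in depends on symptoms, exposure and motivation. These change from day to day, affect the outcome, and are mostly unrecorded. Suppose, however, that a free ride to the clinic is on offer to each patient at some times and not at others, on a schedule unrelated to the patient. While on offer it raises the rate of uptake by, say, 20%. No patient ever experiences a doubled rate. Can the effect of doubling be learned from such data, and how accurately?

The target is the incremental causal effect for time to treatment initialization, introduced by Ying, Zhao and Xu (2025). They identified it assuming that baseline covariates account for all confounding. Among their open questions are instrumental variables, time-varying confounders, and more general treatment processes. We address these together and determine the minimax exponent. The results are as follows.

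1. For a multiplicative instrument and a bounded latent hazard, we construct signed inverse probability weights that recover the effect, with explicit bounds on bias and variance (Theorem 1).
2. If short spells of the instrument have index $\gamma$ (Assumption 4), a balancing estimator has error $O(n^{-1/(4+\gamma)+\eta})$ for every $\eta>0$ (Theorem 2). For a constant $\theta$ that the instrument does not itself produce, no estimator improves on $n^{-1/(4+\gamma)}$ (Theorem 3).
3. The same exponent holds for recurrent treatments and for instruments that are not multiplicative, when the intervention rescales each subject's response to the instrument (Theorem 4).
4. Two similar randomization schemes behave very differently. One admits no polynomial rate and the other a nearly parametric rate (Theorem 5).

The exponent does not depend on the dimension of the confounders or on how far $\theta$ lies from the range of the instrument.

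Section 1.1 discusses the assumptions informally and Section 2 covers earlier work. Section 3 states the main results, Section 4 applies them to experimental design, and Section 5 concludes. All proofs are in the appendix.

### 1.1 No unmeasured confounding assumption

Incremental effects are attractive because they leave alone those subjects who cannot be treated. Their usual identification nevertheless requires recording everything that drives both the timing of treatment and the outcome, which is demanding in continuous time.

Here the individual hazard may be any bounded function of unobserved quantities, including the potential outcomes themselves. It may vanish for some subjects or at some times, and it need not be continuous. In exchange we make three substantive demands.

- The instrument is exogenous and acts only through the current hazard, with no anticipation or carry-over.
- Its action is multiplicative. This is dropped in Section 3.4.
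- The hazard is bounded above. Every subject therefore has some chance of remaining untreated, although no subject needs a chance of being treated.

## 2 Related Work

Kennedy (2019) proposed incremental interventions on the odds of treatment, and Ying et al. (2025) carried the idea over to hazards. Zhao, Ying and Xu (2026) obtained efficient root-$n$ inference with baseline covariates. Rytgaard and van der Laan (2025) developed efficiency theory for intensity scaling in general event histories. All of these assume no unmeasured confounding. Without that assumption, Levis et al. (2024) and Shen, Bacak and Kennedy (2026) derived sensitivity bounds for incremental effects.

Our instrument model is a continuous-time counterpart of the multiplicative model of Liu et al. (2025), who identify the effect on the treated for a point treatment. In discrete time, Michael et al. (2024) and Chen, Zhang and Cui (2025) use time-varying instruments whose additive effect on treatment does not vary with the unmeasured confounders. Beyhum et al. (2022) study instruments for the effect of treatment timing on a duration outcome.

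That variation over time can supply identification is an established idea. Brinch (2007) uses it for mixed hazard models. Pennig, Mogensen and Kilbertus (2026) use the whole path of an instrument to identify the drift of a stationary diffusion with additive confounding. To our knowledge, no minimax rate is available for hazard interventions with an instrument under unrestricted time-varying confounding.

Several of our tools are borrowed. Expanding a response in products of the input is the Volterra series of control theory (Brockett, 1976). Imitating an intermediate input by fast switching is the idea behind relaxed controls (Warga, 1972). Our cutoff is a hyperbolic cross (Dũng, Temlyakov and Ullrich, 2018). The estimator and its interval follow the minimax linear approach of Donoho (1994), and we bound its risk by comparison with population weights, as in Hirshberg and Wager (2021). The lower bounds use Le Cam's two-point method (Tsybakov, 2009). The new ingredients are the weights of Theorem 1 and the confounder constructed for Theorem 3.

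## 3 Proposed approach

### 3.1 Estimand and Inverse Probability Weighted Identification

Take the length of follow-up as the unit of time, so that $\tau=1$. We observe $n$ independent copies of $\{L,Z,T\wedge\tau,\Delta=1(T<\tau),Y\}$. Here $L$ contains baseline covariates, $T$ is the time to treatment, and $Y$ is measured at $\tau$. The instrument $Z=\{Z(t):0\le t\le1\}$ takes the values $-1$ (off) and $+1$ (on). It is right-continuous, switches finitely often, and is recorded throughout follow-up.

Let $U$ collect all characteristics of a subject, in an arbitrary measurable space. It includes $L$, the paths that any confounders would follow without treatment, and the potential outcomes $Y_t$ under treatment at time $t$. We write $Y_\tau$ for the outcome if untreated.

**Assumption 1 (Consistency and Exclusion).** $Y=Y_{T\wedge\tau}$, where $Y_t\in[0,1]$ is a measurable function of $(t,U)$.

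**Assumption 2 (Multiplicative Instrument).** $Z$ is independent of $U$. Given $(U,Z)$, the hazard of $T$ at time $t$ is $\lambda(t|U)$ if $Z(t)=-1$, and $\rho\lambda(t|U)$ if $Z(t)=1$.

**Assumption 3 (Boundedness and Relevance).** For known constants $M$, $0<m_0\le M/4$ and $1<\rho_0\le\rho_1$,
$$0\le\lambda(t|U)\le M,\qquad \mathbb E\int_0^1\lambda(t|U)\,dt\ge m_0,\qquad \rho\in[\rho_0,\rho_1].$$

Let $\theta(t,l)\ge0$ be continuously differentiable in $t$, with $\theta$ and $|\partial_t\theta|$ bounded by a constant $A$. Given $U$, let $T(\theta)$ have hazard $\theta(t,L)\lambda(t|U)$. The incremental causal effect is
$$\psi(\theta)=\mathbb E\{Y_{T(\theta)\wedge\tau}\}.$$
Thus $\psi(1)$ is the mean outcome under usual care, with the instrument off, and $\psi(0)$ is the mean outcome if nobody is treated. When $\lambda$ depends on $U$ only through $L$, this is the estimand of Ying et al. (2025) for the usual-care population.

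We next describe how the instrument switches. Let $D_k=\{0<t_1<\dots<t_k<1\}$. For switching times $t\in D_k$, put $t_0=0$ and $t_{k+1}=1$, and define the spell lengths $g_r=t_{r+1}-t_r$ for $0\le r\le k$. Let $N_h$ be the number of spells of $Z$ that lie between two switches and are strictly shorter than $h$.

**Assumption 4 (Short Spells).** There are constants $\gamma,c_0,C_0>0$ such that:

(a) $p_0=\mathbb P(Z\equiv-1)\ge c_0$. For each $k\ge1$, on the event that $Z(0)=-1$ and there are exactly $k$ switches, the switching times have a sub-probability density satisfying
$$p_k(t)\ge c_0^{k+1}\prod_{r=0}^{k-1}g_r^{\gamma-1}.$$

(b) $\mathbb E(N_h^2)\le C_0h^\gamma$ for $0<h\le1$.

The upper bounds use only (a), and the lower bound uses only (b).

For example, suppose that $Z$ starts off with positive probability and that, given its initial state, its spells are independent. Suppose also that their densities lie between $cg^{\gamma-1}$ and $Cg^{\gamma-1}$ on $(0,1]$, and that each spell exceeds $1$ with probability at least $c$. Then (a) is immediate. For (b), note that $N_h^2\le\sum_{r\ge1}(2r-1)1\{\text{spell }r\text{ is counted}\}$, and the $r$th event has probability at most $(1-c)^rCh^\gamma/\gamma$. A two-state Markov chain with positive rates has $\gamma=1$. Gamma or Weibull spells with shape $\gamma$ have index $\gamma$.

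To put the intervention on the scale of the instrument, set
$$\alpha=\frac{\rho+1}2,\qquad\beta=\frac{\rho-1}2,\qquad\zeta=\frac\alpha\beta .$$
The factual hazard is $\{\alpha+\beta Z(t)\}\lambda(t|U)$. The intervention replaces $Z$ by the path
$$s_l(t)=\frac{\theta(t,l)-\alpha}{\beta}=\{\theta(t,l)-1\}\zeta-\theta(t,l),\tag{1}$$
which in general takes values that $Z$ never takes.

The weights are built as follows. Let $G(t)=\prod_{r=0}^kg_r$ and $\sigma_r=(-1)^{r+1}$. Let $H_k$ be the distribution function of a sum of $k+1$ independent uniform variables on $[0,1]$. For a path $s$ and a resolution $x\in(0,1]$, define on $D_k$
$$\chi_k(t)=H_k\!\left(\log\frac{G(t)}x\right),\qquad
\omega_k(t)=\frac{\partial^k}{\partial t_1\cdots\partial t_k}\left\{\chi_k(t)\prod_{r=1}^k\frac{1+\sigma_rs(t_r)}2\right\},$$
with $\chi_0=\omega_0=1$. If $Z(0)=-1$ and $Z$ switches exactly at $t\in D_k$, set
$$W_{s,x}=\omega_k(t)/p_k(t).\tag{2}$$
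If $Z(0)=1$, set $W_{s,x}=0$.

**Theorem 1 (IPW Identification).** Under Assumptions 1–3 and 4(a), for each $\eta\in(0,1)$ there is a constant $C$ such that, for all $x\in(0,1]$,
$$\left|\mathbb E(W_{s_L,x}Y)-\psi(\theta)\right|\le Cx^{1-\eta},\qquad \mathbb E(W_{s_L,x}^2)\le Cx^{-2-\gamma-\eta}.$$
In particular, $\psi(\theta)=\lim_{x\to0}\mathbb E(W_{s_L,x}Y)$.

Here and in Theorem 2, $C$ depends only on $\eta$, $A$ and the constants in the assumptions. The weights involve no model for the treatment hazard or the outcome. They do involve $\rho$, which we estimate below.

### 3.2 Weighted Estimation and Inference

The estimator does not use (2) directly. It searches for weights that balance products of instrument values.

Put $K=(\rho_1-1)M/2$, and let $\Xi$ be an auxiliary Poisson process of rate $K$ on $[0,1]$. For any path $s$ write $s^\Xi=\prod_{u\in\Xi}s(u)$, where an empty product is one. For $w\in\mathbb R^n$ with Euclidean norm $|w|$, define
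$$B_s(w)=\mathbb E_\Xi\left|\sum_{i=1}^nw_iZ_i^\Xi-s^\Xi\right|,\qquad
\hat w(s)=\arg\min_w\left\{B_s(w)^2+|w|^2\right\}.\tag{3}$$
This is a strictly convex problem that involves only the observed instrument paths. If $\rho$ is known, we use
$$\tilde\psi(\theta)=\sum_{i=1}^n\hat w_i(s_{L_i})Y_i.\tag{4}$$

If $\rho$ is unknown, we use the fact that the constant path $-\zeta$ makes the hazard zero, so that everyone remains untreated. Let $[\zeta_-,\zeta_+]$ be the range of $\zeta$ allowed by Assumption 3. On the first half of the sample compute
$$\hat S(y)=\sum_i\hat w_i(-y)(1-\Delta_i),\qquad
\hat\zeta=\zeta_-+\int_{\zeta_-}^{\zeta_+}1\{\hat S(y)<1\}\,dy .$$
Let $\hat\psi(\theta)$ be (4) computed on the second half, with $\hat\zeta$ in place of $\zeta$ in (1). This estimator requires only $M$, $\rho_0$ and $\rho_1$. It needs neither $\gamma$ nor the law of $Z$.

**Theorem 2 (Upper Bound).** Under Assumptions 1–3 and 4(a), for every $\eta>0$ and $n\ge2$,
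$$\mathbb E|\hat\psi(\theta)-\psi(\theta)|\le Cn^{-1/(4+\gamma)+\eta}.$$
If $\rho$ is known and $\theta$ does not depend on $l$, write $s$ for the path (1) and $\hat w=\hat w(s)$. Then the interval
$$\tilde\psi(\theta)\pm\left\{2e^KB_s(\hat w)+|\hat w|\sqrt{\tfrac12\log(2/a)}\right\}$$
has coverage at least $1-a$ for every $n$, under Assumptions 1–3 alone. Under Assumption 4(a) its expected length is $O(n^{-1/(4+\gamma)+\eta})$.

### 3.3 Minimax Optimality

Fix $\rho$, a law for $Z$, and a constant $\theta\ge0$. Define
$$R_n=\inf_{\check\psi}\ \sup\ \mathbb E|\check\psi-\psi(\theta)|,$$
where the supremum is over all models satisfying Assumptions 1–3 with this $\rho$ and this law of $Z$. The estimator $\check\psi$ is allowed to know both.

**Theorem 3 (Lower Bound).** Let $\theta\notin\{1,\rho\}$. There is $c>0$, depending only on $(M,\rho,\theta)$, such that for every law of $Z$ and every $h\in(0,1]$,
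$$nh^4\,\mathbb E(N_h^2)\le1\quad\Longrightarrow\quad R_n\ge ch.$$
If $N_h=0$ almost surely for some $h>0$, then $\psi(\theta)$ is not identified. Under Assumption 4, for every $\eta>0$,
$$c'n^{-1/(4+\gamma)}\le R_n\le Cn^{-1/(4+\gamma)+\eta},$$
with $c'>0$ and $C$ independent of $n$.

The two excluded values are exceptional, since they can be estimated from subjects whose instrument stays off or stays on throughout.

The exponent has a simple explanation. Every binary path satisfies $Z(t)^2=1$, whereas the target path does not. We construct a confounder, oscillating at time scale $h$, that moves the target by an amount of order $h(s^2-1)$. It leaves no trace in a subject's data unless the instrument switches twice within time $h$, and even then the trace has size $h^2$. Each subject therefore contributes information of order $h^{4+\gamma}$.

### 3.4 Recurrent Treatments and General Instruments

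Now let treatment be a counting process, and let $\mathcal H$ denote a set of past treatment times. Assume that $Z$ is independent of $U$. Given $(U,Z)$, let the treatment intensity be $\lambda_{Z(t)}(t|U,\mathcal H)$, where $\lambda_{-1}$ and $\lambda_{1}$ are arbitrary measurable functions with values in $[0,M]$. Let $Y\in[0,1]$ be any measurable function of $U$ and the final treatment history. This allows confounders that respond to earlier treatment.

For a given continuously differentiable path $s$, let $\psi_s$ be the mean outcome under the intensity
$$\lambda_{-1}+\frac{1+s(t)}2(\lambda_1-\lambda_{-1}),\tag{5}$$
which we assume to be nonnegative. For example, $s\equiv0$ halves each subject's response to the instrument, and $s\equiv3$ doubles it.

**Theorem 4 (Recurrent Treatments).** In this model, under Assumption 4(a), the estimator $\sum_i\hat w_i(s)Y_i$ with $K=M$ has mean absolute error $O(n^{-1/(4+\gamma)+\eta})$ for $\psi_s$, uniformly over the model and for every $\eta>0$. Under Assumption 4(b), for constant $s\notin\{-1,1\}$, the minimax error is at least a positive multiple of $n^{-1/(4+\gamma)}$.

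## 4 Experimental design

An investigator who controls the encouragement might divide follow-up into $m$ equal periods and randomize in each, as in a micro-randomized trial (Klasnja et al., 2015). By Theorem 3, this leaves an error of order at least $1/m$ at every sample size. The natural remedy is to let $m$ grow with $n$. Whether that helps depends on how the coins are tossed.

**Theorem 5 (Periodic Randomization).** Suppose that Assumptions 1–3 hold, $\theta$ is constant, and $Z$ is constant on each of $m$ equal periods.

(a) Let the values of $Z$ be independent fair signs, and let $\theta\notin\{1,(1+\rho)/2,\rho\}$. For every integer $k\ge1$ there is $c_k>0$ such that $R_n\ge c_kn^{-1/k}$ for all $m$ and $n$.

(b) For each subject draw $X$ uniformly on $[-1,1]$, and given $X$ let the values of $Z$ be independent signs with mean $X$. If $m\ge\sqrt n$, then $\mathbb E|\hat\psi(\theta)-\psi(\theta)|\le Cn^{-1/2+\eta}$ for every $\eta>0$, with $C$ independent of $m$ and $n$.

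With fair coins, long periods provide no short spells, and short periods give nearly everyone the same average encouragement. The design in (b) provides both short spells and variation between subjects. It does not contradict Theorem 3, because its law changes with $n$. In both designs the marginal probability of encouragement is one half at all times.

## 5 Conclusion

With a switching multiplicative instrument and a bounded hazard, incremental effects of time to treatment can be estimated at a polynomial rate under otherwise unrestricted time-varying confounding. For constant shifts outside the two observed levels, the frequency of short spells determines the exponent $1/(4+\gamma)$, and a single estimator adapts to it.

Several questions remain. First, our bounds agree in the exponent but leave a factor $n^{o(1)}$ undetermined. Second, the constants in the upper bound grow rapidly with $M$ and with the distance of $\theta$ from $[1,\rho]$, and we have not assessed finite-sample performance numerically. Third, smooth latent hazards or instruments with more than two levels may allow faster rates. Last, an instrument with delayed effects violates Assumption 2 and would need a separate analysis.

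## A Proofs

Constants $c$ and $C$ may change from line to line. We write $\lambda(t)=\lambda(t|U)$ and $\Lambda(t)=\int_0^t\lambda$.

Let $\mathcal S$ be the set of continuously differentiable paths with $|s|,|s'|\le A'$. We fix $A'\ge1$ large enough that $\mathcal S$ contains the paths (1) for every $\zeta\in[\zeta_-,\zeta_+]$, and the constant paths $-y$ for $y$ in the same interval.

### A.1 Proof of Theorem 1

For any bounded measurable real path $s$, define
$$\Psi_U(s)=Y_\tau+\int_0^1(Y_t-Y_\tau)\{\alpha+\beta s(t)\}\lambda(t)\,e^{-\int_0^t(\alpha+\beta s)\lambda}\,dt .$$
By Assumptions 1 and 2, $\mathbb E(Y|U,Z)=\Psi_U(Z)$ and $\psi(\theta)=\mathbb E\Psi_U(s_L)$.

**Lemma 1.** There is a function $q_U$ with $|q_U|\le2e^K$ such that $\Psi_U(s)=\mathbb E_\Xi\{q_U(\Xi)s^\Xi\}$ for all bounded measurable $s$.

*Proof.* Substitute the absolutely convergent series
$$e^{-\beta\int_0^ts\lambda}=\sum_{j\ge0}(-\beta)^j\int_{0<u_1<\dots<u_j<t}\ \prod_is(u_i)\lambda(u_i)\,du$$
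and collect terms of equal degree in $s$. This gives
$$\Psi_U(s)=\sum_{j\ge0}\int_{D_j}\kappa_j(u)\prod_is(u_i)\,du,$$
where $\kappa_0=\Psi_U(0)\in[0,1]$ and, for $j\ge1$,
$$\kappa_j(u)=(-\beta)^j\prod_i\lambda(u_i)\left\{\int_{u_j}^1(Y_t-Y_\tau)\alpha\lambda(t)e^{-\alpha\Lambda(t)}dt-(Y_{u_j}-Y_\tau)e^{-\alpha\Lambda(u_j)}\right\}.$$
Each term in braces is at most one in absolute value, and $\beta M\le K$. Hence $|\kappa_j|\le2K^j$. Since $\Xi$ has density $e^{-K}K^j$ on $D_j$, we may take $q_U=e^KK^{-j}\kappa_j$ on $D_j$. ∎

For a square-integrable variable $W$, jointly distributed with $Z$, define the population imbalance
$$b_s(W)=\mathbb E_\Xi\left|\mathbb E(WZ^\Xi\mid\Xi)-s^\Xi\right| .$$

**Lemma 2.** Under Assumption 4(a), for each $\eta\in(0,1)$, uniformly over $s\in\mathcal S$ and $x\in(0,1]$,
$$\mathbb E(W_{s,x}^2)\le Cx^{-2-\gamma-\eta},\qquad b_s(W_{s,x})\le Cx^{1-\eta}.$$

*Proof.* We use the Dirichlet integral
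$$J_k:=\int_{D_k}G(t)^{\eta-1}dt=\frac{\Gamma(\eta)^{k+1}}{\Gamma\{(k+1)\eta\}}.$$
The denominator grows faster than any exponential in $k$, so $\sum_kC^kJ_k<\infty$ for every $C$.

*Step 1: the second moment.* The function $H_k$ is $k$ times continuously differentiable. It equals $0$ on $(-\infty,0]$ and $1$ on $[k+1,\infty)$. For $j\le k$, its $j$th derivative is a $j$th unit difference of a distribution function, so $|H_k^{(j)}|\le2^j$.

Put $d_r=1/(g_{r-1}g_r)\ge1$. Then
$$|\partial_r\log G|=|g_{r-1}^{-1}-g_r^{-1}|\le d_r,\qquad |\partial_r\partial_{r+1}\log G|=g_r^{-2}\le d_rd_{r+1}.$$
All other derivatives of $\log G$ in distinct variables vanish. By the chain rule, a derivative of $\chi_k$ in a set of distinct variables is a sum over partitions of that set into singletons and adjacent pairs. There are at most $2^k$ such partitions, so the derivative is bounded by $4^k\prod_{r=1}^kd_r$.

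Now $\prod_rd_r=g_0g_k/G^2$. The product rule therefore gives
$$|\omega_k|\le C^kg_kG^{-2}\,1(G\ge x).$$
Assumption 4(a) says that $p_k\ge c_0^{k+1}(G/g_k)^{\gamma-1}$. Since $g_k^{1+\gamma}\le1$,
$$\mathbb E(W_{s,x}^2)=\frac1{p_0}+\sum_{k\ge1}\int_{D_k}\frac{\omega_k^2}{p_k}
\le\frac1{c_0}+\sum_{k\ge1}C^k\int_{G\ge x}G^{-3-\gamma}
\le\frac1{c_0}+x^{-2-\gamma-\eta}\sum_{k\ge1}C^kJ_k .$$
This proves the first bound.

*Step 2: moments of the weighted instrument.* Fix $u\in D_j$ and let $f(v)=(-1)^{\#\{i:\,u_i\ge v\}}$. This step function jumps by $2(-1)^{j-i}$ at $u_i$. If $Z$ starts at $\sigma_0=-1$ and switches at $t\in D_k$, then counting the pairs $(r,i)$ with $t_r\le u_i$ in two ways gives
$$\prod_{i=1}^jZ(u_i)=\sigma_0^j\prod_{r=1}^kf(t_r).$$
Consequently,
$$\mathbb E\Big\{W_{s,x}\prod_iZ(u_i)\Big\}=\sigma_0^j\sum_{k\ge0}\int_{D_k}\omega_k(t)\prod_rf(t_r)\,dt .$$

The function differentiated in $\omega_k$ has compact support in $D_k$, because $G\ge x$ forces every $g_r\ge x$. Extend it by zero to $[0,1]^k$ and integrate by parts once in each variable. Each $t_r$ is then placed at a jump of $f$, and only strictly increasing placements contribute. Using $\sigma_r=-\sigma_{r-1}$, we obtain
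$$\mathbb E\Big\{W_{s,x}\prod_iZ(u_i)\Big\}=\sum_{I\subset\{1,\dots,j\}}\chi_{|I|}(u_I)\,a_I,\tag{6}$$
where, for $I=\{i_1<\dots<i_k\}$,
$$a_I=\sigma_0^j\prod_{r=1}^k(-1)^{j-i_r}\{\sigma_{r-1}s(u_{i_r})-1\}.$$

*Step 3: an exact identity.* We claim that
$$\sum_Ia_I=\prod_{i=1}^js(u_i).\tag{7}$$
Expand the product from left to right, carrying a sign $e_i$ with $e_1=\sigma_0$. At step $i$ write
$$s(u_i)=e_i+e_i\{e_is(u_i)-1\}.$$
If the first term is chosen, set $e_{i+1}=e_i$. If the second is chosen, put $i$ in $I$ and set $e_{i+1}=-e_i$. For the resulting set $I$ we have $e_{i_r}=\sigma_{r-1}$ and $\prod_{i=1}^je_i=\sigma_0^j\prod_r(-1)^{j-i_r}$. The corresponding term is therefore $a_I$, which proves (7).

*Step 4: the imbalance.* Subtract (7) from (6) and use $|a_I|\le(1+A')^{|I|}$. For a nonnegative function $\phi$ on $D_k$, the expected sum of $\phi$ over the $k$-point subsets of $\Xi$ is $K^k\int_{D_k}\phi$. Hence
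$$b_s(W_{s,x})\le\sum_{k\ge1}\{K(1+A')\}^k\int_{D_k}(1-\chi_k).$$
Finally, $1-\chi_k\le1(G\le e^{k+1}x)\le(e^{k+1}x/G)^{1-\eta}$. The last sum is thus at most $x^{1-\eta}\sum_kC^kJ_k$. ∎

To prove Theorem 1, condition on $U$. By the independence of $Z$ and $U$ and by Lemma 1,
$$\left|\mathbb E(W_{s_L,x}Y\mid U)-\Psi_U(s_L)\right|\le2e^K\sup_{s\in\mathcal S}b_s(W_{s,x}).$$
Both assertions now follow from Lemma 2. ∎

### A.2 Proof of Theorem 2

We argue from the following condition, so that the proof can be reused. For each path $s$ at which the estimator may be evaluated, there is a variable $W$, jointly distributed with $Z$, such that
$$b_s(W)+\{\mathbb E(W^2)/n\}^{1/2}\le\epsilon_n.\tag{8}$$
By Lemma 2 with $x=n^{-1/(4+\gamma)}$, condition (8) holds throughout $\mathcal S$ with $\epsilon_n=Cn^{-(1-\eta)/(4+\gamma)}$. We show that (8) implies an error of order $\epsilon_n$. Using half of the sample changes only constants.

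*Step 1: the optimized objective.* Take independent copies $(W_i,Z_i)$ and set $w_i=W_i/n$. Since $|Z^\Xi|=1$, Minkowski's inequality gives
$$\{\mathbb EB_s(w)^2\}^{1/2}\le b_s(W)+\{\mathbb E(W^2)/n\}^{1/2}\le\epsilon_n .$$
Also $\mathbb E|w|^2=\mathbb E(W^2)/n\le\epsilon_n^2$. Because $\hat w(s)$ minimizes (3),
$$\mathbb E\left\{B_s(\hat w(s))^2+|\hat w(s)|^2\right\}\le2\epsilon_n^2.\tag{9}$$

*Step 2: a fixed family of paths.* Let $l\mapsto s_l$ be any measurable family of paths satisfying (8). Condition on $Z_1,\dots,Z_n$. The terms $\hat w_i(s_{L_i})Y_i$ are then independent, and each $U_i$ retains its marginal law.

With $U$ a fresh draw, the conditional mean of their sum is $\mathbb E_U\sum_i\hat w_i(s_L)\Psi_U(Z_i)$. By Lemma 1, this differs from $\mathbb E\Psi_U(s_L)$ by at most $2e^K\mathbb E_LB_{s_L}(\hat w(s_L))$. The conditional variance is at most $\mathbb E_L|\hat w(s_L)|^2$. Jensen's inequality and (9) give
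$$\mathbb E\Big\{\sum_i\hat w_i(s_{L_i})Y_i-\mathbb E\Psi_U(s_L)\Big\}^2\le8e^{2K}\epsilon_n^2.\tag{10}$$

When $s$ does not depend on $l$, Hoeffding's inequality bounds the conditional probability of a deviation larger than $v$ from the conditional mean by $2\exp(-2v^2/|\hat w|^2)$. Together with the bias bound, this proves the coverage claim without using (8). The bound on the expected length follows from (9).

*Step 3: unknown $\rho$.* Apply (10) to the outcome $1-\Delta$, whose potential outcomes are $1(t=\tau)$. For this outcome $\Psi_U(s)=\exp\{-\int_0^1(\alpha+\beta s)\lambda\}$ for every real path $s$. Thus $\mathbb E\{\hat S(y)-S(y)\}^2\le C\epsilon_n^2$, where
$$S(y)=\mathbb E\exp\{\beta(y-\zeta)\Lambda(1)\}.$$

We have $S(\zeta)=1$, and Assumption 3 gives $S'\ge c>0$ on $[\zeta_-,\zeta_+]$. If $1\{\hat S(y)<1\}\ne1(y<\zeta)$, then $|\hat S(y)-S(y)|\ge c|y-\zeta|$. By Chebyshev's inequality,
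$$\mathbb E|\hat\zeta-\zeta|\le\int_{\mathbb R}\min\left\{1,\frac{C\epsilon_n^2}{(y-\zeta)^2}\right\}dy\le C\epsilon_n .$$

Let $\hat s_l$ be the path (1) with $\hat\zeta$ in place of $\zeta$. Conditionally on the first half of the sample, (10) shows that $\hat\psi(\theta)$ estimates $\mathbb E_U\Psi_U(\hat s_L)$ with root mean squared error at most $C\epsilon_n$. By Lemma 1,
$$|\Psi_U(\hat s_L)-\Psi_U(s_L)|\le2e^K\,\mathbb E_\Xi\big\{|\Xi|(A')^{|\Xi|}\big\}\,\|\hat s_L-s_L\|_\infty\le C|\hat\zeta-\zeta| .$$
The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 3

**Lemma 3.** Let $\lambda$ be a random path with values in $[M/4,M]$, and let $v$ be a jointly distributed variable with $|v|\le1$. Put $F(s)=\mathbb E\{v\,e^{-\beta\int_0^1s\lambda}\}$ for each fixed path $s$. For the constant path $s=(\theta-\alpha)/\beta$,
$$R_n\ge\frac{e^{-\alpha M}}{12}\,|F(s)|\,\min\left[1,\{n\,\mathbb EF(Z)^2\}^{-1/2}\right].$$

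*Proof.* Let $L$ be constant and $U=(\lambda,v,\xi)$, with $\xi$ an independent uniform variable on $[0,1]$. For $\delta\in[0,1]$ define
$$Y_t=1(\xi\le\tfrac12)\ \text{ for }t<\tau,\qquad
Y_\tau=1\left[\xi\le\tfrac12+\tfrac\delta2\,v\,e^{\alpha\{\Lambda(1)-M\}}\right].$$
With $T$ generated as in Assumption 2, these models satisfy Assumptions 1–3. They share the same law of $(Z,T\wedge\tau)$.

The probability of remaining untreated under a path $s$ is $e^{-\alpha\Lambda(1)-\beta\int s\lambda}$. The targets for $\delta$ and for $0$ therefore differ by $\tfrac\delta2e^{-\alpha M}F(s)$.

When $\delta=0$, the outcome is a fair coin independent of $(Z,T\wedge\tau)$. For general $\delta$ this remains true on $\{\Delta=1\}$, while
$$\mathbb P_\delta(Y=1,\Delta=0\mid Z)-\tfrac12\mathbb P(\Delta=0\mid Z)=\tfrac\delta2e^{-\alpha M}F(Z).$$
Since $\mathbb P(\Delta=0|Z)\ge e^{-\rho M}$ and $2\alpha\ge\rho$, the chi-squared divergence for one observation is
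$$\mathbb E\left\{\frac{\delta^2e^{-2\alpha M}F(Z)^2}{\mathbb P(\Delta=0\mid Z)}\right\}\le\delta^2\,\mathbb EF(Z)^2.$$

Choose $\delta$ equal to the minimum in the statement. The divergence for $n$ observations is then at most $(1+1/n)^n-1<e-1$, so the total variation distance is at most $\tfrac12\sqrt{e-1}<\tfrac23$. For any estimator, the sum of the two mean absolute errors is at least the separation of the targets times one minus this distance. This gives the bound. ∎

*The confounder.* First suppose that $h=1/m$ for an integer $m$. Let $Q$ be a fair coin in $\{0,1\}$, and let $\phi_1,\dots,\phi_m$ be uniform on $[0,2\pi]$, all independent. On the $r$th cell of length $h$, set
$$\lambda\{(r-1+y)h\}=\frac M2+\frac M4\,Q\cos(\pi y+\phi_r),\qquad0\le y<1 .$$
Let $\varepsilon=\beta Mh/4$, and define
$$I_0(z)=\frac1{2\pi}\int_0^{2\pi}e^{z\cos\phi}\,d\phi,\qquad
A_r(s)=\left|\int_0^1s\{(r-1+y)h\}\,e^{\mathrm i\pi y}\,dy\right| .$$
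The series $I_0(z)=\sum_j(z^2/4)^j/(j!)^2$ shows that $0\le\log I_0(z)\le z^2/4$, and that $\log I_0(z)=z^2/4+O(z^4)$ near zero.

Take $v=Q\,I_0(2\varepsilon/\pi)^{-m}-(1-Q)$, so that $|v|\le1$. Averaging over $Q$ and the phases gives
$$F(s)=\frac12e^{-(\beta M/2)\int_0^1s}\left[\prod_{r=1}^m\frac{I_0\{\varepsilon A_r(s)\}}{I_0(2\varepsilon/\pi)}-1\right].\tag{11}$$

*The observed paths.* For every $y_0\in[0,1]$,
$$\int_0^{y_0}e^{\mathrm i\pi y}dy-\int_{y_0}^1e^{\mathrm i\pi y}dy=\frac{2e^{\mathrm i\pi y_0}}{\mathrm i\pi}.$$
Hence $A_r(Z)=2/\pi$ whenever $Z$ switches at most once in the interior of cell $r$, wherever that switch occurs. The corresponding factor in (11) is exactly one.

Each remaining cell contains a spell counted by $N_h$. Since $A_r(Z)\le1$, the logarithm of its factor is at most $\varepsilon^2/4$ in absolute value. As $m\varepsilon^2$ is bounded, it follows that
$$|F(Z)|\le Ch^2N_h.\tag{12}$$

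*The target path.* For constant $s$ we have $A_r(s)=2|s|/\pi$. The logarithm of the product in (11) is then
$$\frac{m\varepsilon^2(s^2-1)}{\pi^2}+O(m\varepsilon^4)=\left(\frac{\beta M}{4\pi}\right)^2(s^2-1)\,h+O(h^3).$$
The condition $\theta\notin\{1,\rho\}$ means $s^2\ne1$. Thus $|F(s)|\ge ch$ for $h\le h_0$, where $c$ and $h_0\in(0,1]$ depend only on $(M,\rho,\theta)$.

*Conclusion.* For such $h$, Lemma 3 and (12) give $R_n\ge ch$ whenever $nh^4\mathbb E(N_h^2)\le1$.

For general $h\in(0,1]$, use $h'=1/\lceil1/\min(h,h_0)\rceil$. Then $h_0h/2\le h'\le h$ and $N_{h'}\le N_h$, so the same conclusion holds with a smaller constant.

If $N_h=0$ almost surely, then $F(Z)=0$ almost surely. The models with $\delta=0$ and $\delta=1$ then have the same observed law and different targets.

Under Assumption 4(b), take $h=\min\{1,(C_0n)^{-1/(4+\gamma)}\}$ to obtain the stated lower rate. The upper rate is Theorem 2. ∎

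### A.4 Proof of Theorem 4

Fix $U$, and let $y(\mathcal H)$ be the outcome under final history $\mathcal H$. Let $\lambda^s$ denote the intensity (5). On bounded functions of the history, define
$$(\mathcal A_t^sf)(\mathcal H)=\lambda^s(t|U,\mathcal H)\left[f(\mathcal H\cup\{t\})-f(\mathcal H)\right].$$
We can write $\mathcal A_t^s=\mathcal A_t^0+s(t)\mathcal B_t$, where $\|\mathcal A_t^0\|\le2M$ and $\|\mathcal B_t\|\le M$ in the supremum norm.

Let $s$ be the target path or any instrument path, and let $V_t(\mathcal H)$ be the mean outcome from history $\mathcal H$ at time $t$. Conditioning on the next treatment gives the backward equation $V_t=y+\int_t^1\mathcal A_u^sV_u\,du$. After $k$ iterations the remainder is at most $C^k/k!$, so
$$V_0(\emptyset)=\sum_{k\ge0}\int_{D_k}(\mathcal A^s_{t_1}\cdots\mathcal A^s_{t_k}y)(\emptyset)\,dt .$$

Collect the terms that have factors $\mathcal B$ at exactly the times $u_1<\dots<u_j$. The coefficient of $\prod_is(u_i)$ is bounded by
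$$M^j\sum_{r\ge0}\frac{(2M)^r}{r!}=M^je^{2M}.$$
Thus Lemma 1 holds for these paths with $K=M$ and $|q_U|\le e^{3M}$. Lemma 2 concerns only the instrument. Steps 1 and 2 of Section A.2 therefore give the upper bound.

For the lower bound, choose $\rho\in(1,2]$ close enough to one that $\theta=\alpha+\beta s\ge0$. Then $\theta\notin\{1,\rho\}$. The models of Theorem 3, with $M/2$ in place of $M$, form a submodel in which the intensity is zero after the first treatment. That theorem gives the claim. ∎

### A.5 Proof of Theorem 5

(a) No spell is shorter than $1/m$. If $m\le n^{1/k}$, Theorem 3 with $h=1/m$ gives $R_n\ge cn^{-1/k}$.

Suppose instead that $m>n^{1/k}$. Take independent fair signs $\xi_1,\dots,\xi_k$, and apply Lemma 3 with
$$\lambda(t)\equiv\frac M2+\frac M{4k}\sum_{r=1}^k\xi_r,\qquad v=\prod_{r=1}^k\xi_r .$$
Then
$$F(s)=e^{-(\beta M/2)\int_0^1s}\left\{-\sinh\left(\frac{\beta M}{4k}\int_0^1s\right)\right\}^k.$$
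The integral $\int_0^1Z$ is an average of $m$ independent fair signs. By Khintchine's inequality,
$$\mathbb EF(Z)^2\le C_k\,\mathbb E\Big|\int_0^1Z\Big|^{2k}\le C_k'm^{-k}\le C_k'/n .$$
The target path is a nonzero constant because $\theta\ne\alpha$. Hence $F(s)$ is nonzero and does not depend on $m$ or $n$, and Lemma 3 gives $R_n\ge c_k$.

(b) For constant $\theta$ the estimator uses only constant paths with $|s|\le A'$, so it suffices to verify (8) for these. Let $P_j$ be the Legendre polynomials, and for an integer $d\ge1$ put
$$W=\sum_{j=0}^d(2j+1)P_j(s)P_j(X).$$
By orthogonality, $\mathbb E(WX^j)=s^j$ for $j\le d$. Since $|P_j(X)|\le1$ and $|P_j(s)|\le(2A')^j$, we have $|W|\le C^d$.

If the points of $\Xi$ lie in distinct periods, then $\mathbb E(Z^\Xi|X,\Xi)=X^{|\Xi|}$. If in addition $|\Xi|\le d$, this gives $\mathbb E(WZ^\Xi|\Xi)=s^\Xi$ exactly. In all other cases the difference is at most $C^d+(A')^{|\Xi|}$. Given $|\Xi|=j$, two points share a period with probability at most $j^2/m$. Summing over the Poisson distribution of $|\Xi|$, and enlarging $C$,
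$$b_s(W)+\{\mathbb E(W^2)/n\}^{1/2}\le C^d\left(\frac1{d!}+\frac1m+\frac1{\sqrt n}\right).$$

Take $d=\lceil\eta\log n/\log C\rceil$. Then $C^d\le Cn^\eta$, and $1/d!$ decays faster than every power of $n$. For $m\ge\sqrt n$, condition (8) therefore holds with $\epsilon_n=O(n^{-1/2+\eta})$. Section A.2 completes the proof. ∎
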